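# CONVERGENCE AND FINITE TERMINATION OF MONOTONE STEEPEST DESCENT FOR NONSMOOTH FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Steepest descent with a monotone line search can jam at a non-optimal point of a nonsmooth convex function. We show that the choice of step lengths alone can prevent this. With Armijo backtracking or Goldstein's rule, the method solves every Lipschitz convex problem with weak sharp minima, provided that the line search constants satisfy an explicit inequality. The threshold is exact for Goldstein's rule, and an arbitrarily small relative perturbation of the steps makes the convergence linear. With backtracking along $1,1/2,1/3,\dots$, the method solves every finite convex problem that has a solution. Under boundedly weak sharp minima we determine when it terminates finitely. The underlying stationarity estimate holds for all semismooth functions.

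**Key words:** *steepest descent, jamming, line search, weak sharp minima, linear convergence, finite termination*

**Mathematics Subject Classification:** *90C25, 65K05, 49J52*

## 1 Introduction

We are concerned with the problem

$$(\mathcal P)\qquad \text{minimize } f(x)\ \text{ over } x\in\mathbb R^n,$$

in which $f:\mathbb R^n\to\mathbb R$ is locally Lipschitz. The convex case is our main interest. The solution set $S$ is supposed non-empty, $f_{min}$ is the optimal value, and $\partial f$ is the Clarke subdifferential.

The subgradient method is the iteration

$$x_{i+1}=x_i-t_ig_i,\qquad g_i\in\partial f(x_i),\quad t_i>0,\tag{1}$$

which stops if $g_i=0$. Write $\Delta_i(t)=f(x_i)-f(x_i-tg_i)$. Deng [8] treats (1) as a descent method by requiring $\Delta_i(t_i)\ge mt_i\|g_i\|^2$. For convex $f$ with weak sharp minima, he proves that the iterates converge, and that they reach $S$ in finitely many steps if the sums of the $t_i$ diverge. No step rule is supplied, and without the last hypothesis the limit need not be optimal.

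This failure is known as jamming. Examples are given by Wolfe [17] for exact line search, in [10, Chapter VIII] for the shortest subgradient, and by Asl and Overton [2] for inexact line search. The usual remedies give up one of the two features of the method. Bundle methods [10, 17], gradient sampling [6] and searches along dense directions [15] replace the direction $-g_i$. Prescribed step lengths [9] and nonmonotone line searches [11] abandon descent. Line searches along $-g_i$ do work for upper-$C^2$ functions [1], but a convex function in that class is differentiable.

We show that both features can be kept. Fix $m\in(0,1)$ and $\tau>0$, and consider three monotone rules, each with an associated number $\mu$.

**(A)** *Armijo backtracking.* Given $\beta\in(0,1)$, take the first $t$ among $\tau,\tau\beta,\tau\beta^2,\dots$ with $\Delta_i(t)\ge mt\|g_i\|^2$. Put $\mu=(1+m)/\beta-1$.

**(G)** *Goldstein's rule.* Given $\mu\in(m,1)$, take any $t>0$ with $mt\|g_i\|^2\le\Delta_i(t)\le\mu t\|g_i\|^2$. For this rule put $\tau=\infty$.

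**(H)** *Harmonic backtracking.* Take the first $t$ among $\tau,\tau/2,\tau/3,\dots$ with $\Delta_i(t)\ge mt^2\|g_i\|^2$. Put $\mu=0$.

Each rule produces a step whenever $f'(x_i;-g_i)=-\|g_i\|^2<0$. This equality holds if $g_i=\nabla f(x_i)$, and also if $f$ is convex and $g_i$ is its shortest subgradient at $x_i$.

In Section 2 we prove, for semismooth $f$, that every cluster point $\bar x$ satisfies $\operatorname{dist}(0,\partial f(\bar x))\le\sqrt\mu\,L$, where $L$ is the Lipschitz modulus of $f$ at $\bar x$. In Section 3 we deduce that steepest descent with (H) converges to a solution of every convex problem $(\mathcal P)$ from every starting point. The textbook rules (A) and (G) do the same under weak sharp minima with modulus $\alpha$, provided that $\mu<\alpha^2/L^2$. We also obtain finite termination with no hypothesis on $\sum t_i$. Section 4 proves linear convergence in the whole range $\mu<\alpha^2/L^2$ for a slightly perturbed method that is still monotone.

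To our knowledge, no monotone line search was previously known to make (1) converge on all finite convex functions. The closest work is [2], which studies the unbounded functions $a|x^{(1)}|+\sum_{k\ge2}x^{(k)}$. It shows that the method jams when $m$ exceeds a threshold, and that the longest Armijo step escapes otherwise. Our results show that the same threshold governs all convex functions. The quadratic test in (H) is borrowed from derivative-free line searches [7]; see also [15].

Below, $f_i=f(x_i)$ and $T_{ij}=t_i+\dots+t_{j-1}$. The closed Euclidean unit ball is $\mathbb B$.

## 2 Subgradient Method with a Line Search

In this section we assume that, for every $z$,

$$\max_{g\in\partial f(y)}|f(y)-f(z)-\langle g,y-z\rangle|=o(\|y-z\|)\quad\text{as }y\to z.\tag{2}$$

Semismooth functions have this property. They include all finite convex functions [12] and all locally Lipschitz semialgebraic functions [4].

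A line search is designed to bound the decrease from below. What prevents jamming is a bound from above.

**Lemma 2.1** *Let $t_i<\tau$ be chosen by (A), (G) or (H), and let $\|g_i\|\le L$. Under (A) or (H), suppose that $f$ is $L$-Lipschitz between $x_i$ and the last rejected trial point. Then*

$$\Delta_i(t_i)\le(\mu+\kappa t_i)L^2t_i,\tag{3}$$

*where $\kappa=0$ under (A) and (G), and $\kappa=4m+2/\tau$ under (H).*

*Proof.* Under (G) this is part of the rule. Otherwise let $t'$ be the last rejected step, so that $\Delta_i(t_i)\le\Delta_i(t')+L^2(t'-t_i)$. Under (A), $t'=t_i/\beta$ and $\Delta_i(t')\le mL^2t'$. Under (H), we have $t'\le2t_i$, $t'-t_i=t_it'/\tau$ and $\Delta_i(t')\le mL^2t'^2$. In both cases (3) follows. □

For a cluster point $\bar x$ of $\{x_i\}$, let $\Gamma(\bar x)$ be the set of all $g$ such that $(\bar x,g)$ is a cluster point of $\{(x_i,g_i)\}$. It is a non-empty compact subset of $\partial f(\bar x)$. Put $L(\bar x)=\max\{\|g\|:g\in\partial f(\bar x)\}$.

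**Theorem 2.1** *Let $f$ satisfy (2), and let $\{x_i\}$ be an infinite sequence generated by (1) with (A), (G) or (H). Then every cluster point $\bar x$ satisfies*

$$\operatorname{dist}(0,\partial f(\bar x))\le\operatorname{dist}(0,\operatorname{conv}\Gamma(\bar x))\le\sqrt\mu\,L(\bar x).\tag{4}$$

*Proof.* Only the second inequality needs proof. If it fails, there are $a>0$, $L>L(\bar x)$ and a unit vector $w$ such that $a^2>\mu L^2$ and $\langle w,g\rangle>a$ on $\Gamma(\bar x)$. Choose $\epsilon\in(0,a/2)$ with

$$\mu L^2+\epsilon L<a^2.$$

Put $r_k=\|x_k-\bar x\|$. Take $\rho>0$ small and $k_0$ large, and let $I=\{k\ge k_0:r_k\le\rho\}$. By upper semicontinuity of $\partial f$, all subgradients on $\bar x+2\rho\mathbb B$ have norm at most $L$. By the definition of $\Gamma(\bar x)$ and by (2),

$$\langle w,g_k\rangle\ge a,\qquad|\langle g_k,x_k-\bar x\rangle-(f_k-f(\bar x))|\le\epsilon r_k\qquad(k\in I).\tag{5}$$

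The values $f_k$ decrease to $f(\bar x)$. Since $\|g_k\|\ge a$ on $I$, the acceptance test implies that $t_k\to0$ along $I$.

We first show that $I$ contains all large $k$, by an exit argument in the style of Nurminskii [14]. Suppose not. Let $i\to\infty$ along indices with $r_i\to0$, and let $j$ be the first index after $i$ outside $I$. Then $\rho<r_j\le\rho+Lt_{j-1}$, and therefore

$$aT_{ij}\le\langle w,x_i-x_j\rangle\le\rho+o(1).$$

For $i\le k<j$, (5) and $f_k\ge f(\bar x)$ give

$$r_{k+1}^2=r_k^2-2t_k\langle g_k,x_k-\bar x\rangle+t_k^2\|g_k\|^2\le r_k^2+(2\epsilon\rho+L^2t_k)t_k.$$

Summing yields $\rho^2\le2\epsilon\rho^2/a+o(1)$, which contradicts $\epsilon<a/2$.

Consequently $aT_{ij}\le2\rho$ for all large $i$ and all $j>i$. Thus $T_k=\sum_{l\ge k}t_l$ is finite and tends to zero, and $x_k\to\bar x$. For large $k$ we have $x_k-\bar x=\sum_{l\ge k}t_lg_l$ and $r_k\le LT_k$. Hence, for large $i$,

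$$\begin{aligned}\sum_{k\ge i}t_k\langle g_k,x_k-\bar x\rangle&=\frac12\Big\|\sum_{k\ge i}t_kg_k\Big\|^2+\frac12\sum_{k\ge i}t_k^2\|g_k\|^2\\&\ge\frac{a^2}2\Big(T_i^2+\sum_{k\ge i}t_k^2\Big)=a^2\sum_{k\ge i}t_kT_k.\end{aligned}\tag{6}$$

On the other hand, Lemma 2.1 applies to all late steps, because $t_k\to0$ and $x_k\to\bar x$. Summing (3) gives $f_k-f(\bar x)\le(\mu+\kappa T_k)L^2T_k$. By (5),

$$\langle g_k,x_k-\bar x\rangle\le(\mu L^2+\kappa L^2T_k+\epsilon L)T_k<a^2T_k$$

for all large $k$. This contradicts (6). □

For generic data the method never meets a point of nondifferentiability, so ordinary gradients suffice. The following proof adapts arguments of [3, 5].

**Proposition 2.1** *Let $f$ be convex or semialgebraic, and use (A) or (H). For every $\tau$ outside a countable set and every Lebesgue null set $Z$, the following holds for almost every $x_1$: the method (1) is well defined, and every iterate satisfies $\partial f(x_i)=\{\nabla f(x_i)\}$ and $x_i\notin Z$.*

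*Proof.* There are countably many sets $U_j$, whose union $U$ has full measure, such that $\partial f=\{\nabla f\}$ on $U$ and $\nabla f$ is Lipschitz on each $U_j$. Indeed, a semialgebraic function is $C^2$ on an open set of full measure. For convex $f$, the mapping $\partial f$ is single-valued and differentiable at almost every $x$ [16, Theorems 13.2 and 13.51]. Each such $x$ has an integer $l$ with $\partial f(y)\subset\nabla f(x)+l\|y-x\|\mathbb B$ for $\|y-x\|\le1/l$. Group these points by $l$, and divide each group into countably many sets of diameter at most $1/l$.

Extend $\nabla f|_{U_j}$ to a Lipschitz map $F_j$ on $\mathbb R^n$. Let $N_{j,t}$ be the set where $F_j$ is differentiable and $\det(\mathrm{Id}-tF_j')=0$. A point lies in $N_{j,t}$ for at most $n$ values of $t$. Hence all the $N_{j,t}$ are null, except for countably many $t$. For every other $t$, the area formula shows that null sets have null preimages under each $\mathrm{Id}-tF_j$, and so under $\Phi_t=(\mathrm{Id}-t\nabla f)|_U$.

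Discard the countably many $\tau$ for which some trial step is exceptional. For any remaining $\tau$ there are countably many finite compositions of maps $\Phi_t$ with $t$ a trial step. Under each, the preimage of $Z\cup(\mathbb R^n\setminus U)$ is null. Take $x_1\in U\setminus Z$ outside all these preimages. □

Combining the last two results gives the following.

**Corollary 2.1** *Let $f$ be locally Lipschitz and semialgebraic. For all but countably many $\tau$ and almost every $x_1$, the gradient method with (H) is well defined and decreases $f$ at every step. Either it stops at a zero of $\nabla f$, or all its cluster points are Clarke stationary.*

## 3 Steepest Descent Method

From now on $f$ is convex and $g_i$ is the shortest element of $\partial f(x_i)$. The method is then defined from every starting point, and it stops exactly when it reaches $S$. We use the elementary inequality [8, Lemma 2.1]

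$$f(x)-f_{min}\le\|g\|\operatorname{dist}(x,S)\qquad(g\in\partial f(x)).\tag{7}$$

Recall that $S$ is a set of weak sharp minima with modulus $\alpha>0$ if

$$f(x)-f_{min}\ge\alpha\operatorname{dist}(x,S)\tag{8}$$

for all $x$. It is a set of boundedly weak sharp minima if (8) holds on each ball, with $\alpha$ depending on the ball.

**Theorem 3.1** *Let $f:\mathbb R^n\to\mathbb R$ be convex, and let $x_1$ be arbitrary. In each of the following cases the method (1) stops at a point of $S$ or converges to one.*

*(a) The steps are chosen by (H).*

*(b) The steps are chosen by (A) or (G), the function $f$ is $L$-Lipschitz and satisfies (8) on an open set containing the closure of $\{x_i\}$, and*

$$\mu<\alpha^2/L^2.\tag{9}$$

*Proof.* We may assume that the sequence is infinite.

[Part (a).] The rule gives $\sum\|x_{i+1}-x_i\|^2\le(f_1-f_{min})/m$. For $z\in S$ we have $\langle g_i,x_i-z\rangle\ge0$, so

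$$\|x_j-z\|^2\le\|x_i-z\|^2+\sum_{k\ge i}\|x_{k+1}-x_k\|^2\qquad(j>i).\tag{10}$$

Thus there is a cluster point $\bar x$. Theorem 2.1 with $\mu=0$ shows that $\bar x\in S$. As in [8, Proposition 3.1], taking $z=\bar x$ in (10) gives $x_i\to\bar x$.

[Part (b).] By (7) and (8), $\|g_i\|\ge\alpha$. Hence $m\alpha\|x_{i+1}-x_i\|\le f_i-f_{i+1}$, and the sequence has a limit $\bar x$, as in [8, Theorem 3.1]. Now (4), (7) and (8) give

$$\alpha\operatorname{dist}(\bar x,S)\le f(\bar x)-f_{min}\le\sqrt\mu\,L\operatorname{dist}(\bar x,S).$$

By (9), $\bar x\in S$. □

For Armijo backtracking, (9) reads $1+m<\beta(1+\alpha^2/L^2)$. It holds whenever $m$ is small enough and $\beta$ is close enough to $1$. A function taken from [2] shows that both restrictions are needed.

**Example 3.1** Let $0<\alpha<1$, $a=\sqrt{1-\alpha^2}$ and $f(u,v)=\max\{a|u|+\alpha v,0\}$. Then $L=1$, and (8) holds because lowering $v$ by $f(u,v)/\alpha$ leads into $S$. For $u\ne0$, $q>0$ and $v$ large, the step $t=(1+q)|u|/a$ sends $u$ to $-qu$ and lowers $f$ by $\nu(q)t$, where

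$$\nu(q)=\alpha^2+a^2\,\frac{1-q}{1+q}.$$

If a fixed $q<1$ is used at every step and $v_1$ is large, the iterates converge to a point $(0,\bar v)\notin S$. At that point $\operatorname{dist}(0,\partial f)=\alpha$.

If $\mu>\alpha^2$, then $\nu(q)=\mu$ has a root $q\in(0,1)$, and (G) permits this sequence. So for (G), neither the threshold in (9) nor the factor $\sqrt\mu$ in (4) can be improved.

Rule (A), started at $u_1=a\tau/(1+\beta)$, generates this sequence with $q=\beta$ whenever $\nu(1/\beta)<m\le\nu(\beta)$. These inequalities hold when $\alpha^2$ is slightly below $(1-\beta+m+m\beta)/2$, a number greater than $\beta\mu/2$. So for (A), condition (9) is sharp up to a factor $2/\beta$.

We next obtain a termination theorem whose hypotheses concern the problem only.

**Theorem 3.2** *Let $f:\mathbb R^n\to\mathbb R$ be convex, let $S$ be a set of boundedly weak sharp minima, and use (H).*

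*(a) If $\operatorname{int}S\ne\emptyset$, then (1) reaches $S$ in finitely many steps, for every $\tau$ and every $x_1$.*

*(b) If $\operatorname{int}S=\emptyset$, then (1) does not terminate, for all but countably many $\tau$ and almost every $x_1$.*

*Proof.* [Part (a).] Suppose that the sequence is infinite. It has a limit $\bar x$ by Theorem 3.1, so (7) and (8) give $\|g_i\|\ge\alpha$ for some $\alpha>0$. Let $z+\rho\mathbb B\subset S$ with $\rho>0$. The subgradient inequality between $x_i$ and $z+\rho g_i/\|g_i\|$ yields $\langle g_i,x_i-z\rangle\ge\rho\alpha$. Hence $\langle g,\bar x-z\rangle\ge\rho\alpha$ on $\operatorname{conv}\Gamma(\bar x)$. But this set contains $0$, by Theorem 2.1.

[Part (b).] A convex set with empty interior is null. Apply Proposition 2.1 with $Z=S$. □

## 4 Perturbed Steepest Descent Method

An iterate that lands very near a kink may need many steps to get away from it. To obtain a rate, we make such landings unlikely. After $g_i$ and $t_i$ have been chosen as before, set

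$$x_{i+1}=x_i-t_iv_i,\qquad v_i=g_i+\delta\|g_i\|\xi_i,\tag{11}$$

where the $\xi_i$ are independent and uniform on $\mathbb B$. The step $t_i$ is chosen by (A) or (G), and is measurable with respect to $\mathcal F_i=\sigma(\xi_1,\dots,\xi_{i-1})$. Once $x_i\in S$, we put $t_i=0$.

Throughout this section $f$ is convex and $L$-Lipschitz, (8) holds on $\mathbb R^n$, and

$$\gamma=\frac{\alpha^2}{L^2}-\mu>0,\qquad0<\delta\le\min\Big\{\frac\gamma{32},\frac{m\alpha}{2L}\Big\}.\tag{12}$$

Replacing $f$ by $(f-f_{min})/L$ and multiplying all step lengths by $L$ leaves the iterates unchanged. In the lemmas and proofs we therefore take $L=1$ and $f_{min}=0$. Put

$$\theta=\gamma/32,\qquad D=\lceil48/\gamma\rceil,\qquad c=2^{-D-2}\theta,\qquad b=m\alpha^2/2.$$

Outside $S$ we have $\alpha\le\|g_i\|\le1$, $\|v_i-g_i\|\le\theta$ and $\|v_i\|\le2$. The perturbation changes the new function value by at most $\delta t_i\|g_i\|$. So the acceptance test and Lemma 2.1 give

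$$f_i-f_{i+1}\ge bt_i,\qquad\text{and}\qquad f_i-f_{i+1}\le(\mu+\theta)t_i\ \text{ if }t_i<\tau.\tag{13}$$

In particular, (11) is a descent method for every outcome of the $\xi_i$.

Call step $i$ *short* if $t_i<\min\{\tau,cf_i\}$, and *long* otherwise. We must bound the runs of short steps. The first lemma says that, seen from any iterate of such a run, the earlier iterates occupy at most $D$ dyadic scales. Its last step resembles Novikoff's perceptron estimate [13].

**Lemma 4.1** *Suppose that steps $p,\dots,j-1$ are short and $T_{pj}\le\theta f_p$. Then the set*

$$E_j=\{\lfloor\log_2T_{ij}\rfloor:p\le i<j\}$$

*has at most $D$ elements.*

*Proof.* Let $z$ be the projection of $x_p$ onto $S$, and let $w=(x_p-z)/\|x_p-z\|$. For $p\le k<j$ we have $\|x_k-x_p\|\le2\theta f_p$. Thus

$$\langle g_k,x_p-z\rangle\ge f_k-2\theta f_p\ge(1-4\theta)f_p,$$

and (8) gives

$$\langle v_k,w\rangle\ge\alpha-5\theta>0.\tag{14}$$

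For $p\le i\le k<j$, convexity and (13) give $\langle v_k,x_i-x_k\rangle\le f_i-f_k+2\theta T_{ik}\le(\mu+3\theta)T_{ik}$. Hence

$$\langle v_k,x_i-x_j\rangle\le(\mu+3\theta)T_{ij}+4T_{kj}.\tag{15}$$

For each $h\in E_j$ choose $i(h)$ with $2^h\le T_{i(h)j}<2^{h+1}$, and put $w_h=(x_{i(h)}-x_j)/T_{i(h)j}$. This is a convex combination of the $v_k$ with $i(h)\le k<j$. If $h'\le h$, then $i(h')\ge i(h)$. Averaging (15), with $i=i(h)$, over $i(h')\le k<j$ gives

$$\langle w_{h'},w_h\rangle\le\mu+3\theta+8\cdot2^{h'-h}.$$

Let $J=|E_j|$. By (14) and $\sum_{l\in\mathbb Z}2^{-|l|}=3$,

$$J^2(\alpha^2-10\theta)\le\Big\|\sum_{h\in E_j}w_h\Big\|^2\le J^2(\mu+3\theta)+24J.$$

Since $\gamma-13\theta\ge\gamma/2$, we get $J\le48/\gamma$. □

It follows that a lengthy run must contain a sudden drop in the step length.

**Lemma 4.2** *Let $s\ge1$ be an integer. Suppose that steps $p,\dots,q-1$ are short, that $t_p\ge2^{-s}cf_p$, and that $t_{k+1}\ge2^{-s}t_k$ for $p\le k<q-1$. Then $q-p<(4Ds)^D$.*

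*Proof.* We first show by induction that $T_{pj}\le\theta f_p$ for $p\le j\le q$. This is trivial for $j=p$. Suppose that it holds for some $j<q$. As $i$ goes from $j$ down to $p$, the numbers $T_{ij}$ rise from $0$ by increments less than $cf_p$. So $E_j$ contains every integer $h$ with $cf_p\le2^h\le T_{pj}$. Lemma 4.1 forces $T_{pj}<2^{D+1}cf_p=\theta f_p/2$, and hence $T_{p,j+1}\le\theta f_p$.

Thus $|E_j|\le D$ for $p<j\le q$. For $p<i<j$ we have $T_{i-1,j}\le(1+2^s)T_{ij}$, so consecutive elements of $E_j$ differ by at most $s+1$. With $h_0=\lfloor\log_2(cf_p)\rfloor$, the bounds $t_p\le T_{pj}\le\theta f_p$ give

$$h_0-s\le\max E_j\le h_0+D+2.$$

Therefore the union of all the $E_j$ has at most $\Lambda=Ds+2D+2$ elements.

We finish with a counting statement. Let $X\subset\mathbb R$ be finite. Suppose that the numbers $\lfloor\log_2(y-x)\rfloor$, for $x<y$ in $X$, take at most $\Lambda$ values in all, and at most $d$ values for each fixed $y$. Then $|X|\le(\Lambda+1)^d$.

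This is clear for $d=0$. For $d\ge1$, let $x_0=\min X$, and divide the other points into at most $\Lambda$ classes according to $h=\lfloor\log_2(y-x_0)\rfloor$. Distances within class $h$ are less than $2^h$, so the value $h$ does not occur there. Each class therefore satisfies the hypothesis with $d-1$. By induction, $|X|\le1+\Lambda(\Lambda+1)^{d-1}\le(\Lambda+1)^d$.

Taking $X=\{T_{pj}:p\le j\le q\}$ gives $q-p+1\le(\Lambda+1)^D\le(4Ds)^D$. □

The perturbation makes sudden drops rare.

**Lemma 4.3** *Let $K=n^3/(\alpha\gamma\delta)$. For all $k\ge1$ and $s\ge1$,*

$$\mathbb P(0<t_{k+1}<2^{-s}t_k\mid\mathcal F_k)\le K2^{-s}.$$

*Proof.* We may assume that $t_k>0$. Put $h=2^{-s}t_k$, $x=x_{k+1}$ and $g=g_{k+1}$. Given $\mathcal F_k$, the point $x$ is uniform on a ball of radius $\rho\ge\alpha\delta t_k$. The function

$$\psi_x(y)=f(x+y)+f(x-y)-2f(x)$$

is convex, even and non-negative.

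Suppose that $0<t_{k+1}<h$. Lemma 2.1 gives $\Delta_{k+1}(t_{k+1})\le\mu t_{k+1}$, and concavity of $\Delta_{k+1}$ then gives $f(x)-f(x-hg)\le\mu h$. Also $f(x+hg)-f(x)\ge\alpha^2h$. Hence $\psi_x(hg)\ge\gamma h$. Let $\eta=\sqrt n\,h$, and let $e_1,\dots,e_n$ be the coordinate vectors. Since $hg$ lies in the convex hull of the points $\pm\eta e_l$,

$$\sum_{l=1}^n\psi_x(\eta e_l)\ge\gamma h.\tag{16}$$

For a convex $1$-Lipschitz function $\phi$ on $\mathbb R$,

$$\int_{\mathbb R}[\phi(u+\eta)+\phi(u-\eta)-2\phi(u)]\,du=\eta^2[\phi'(+\infty)-\phi'(-\infty)]\le2\eta^2.$$

Let $\omega_n$ be the volume of the unit ball in $\mathbb R^n$. Comparison with an inscribed double cone gives $\omega_{n-1}/\omega_n\le n/2$. Integrating along lines parallel to $e_l$, we get

$$\mathbb E[\psi_x(\eta e_l)\mid\mathcal F_k]\le\frac{2\eta^2\omega_{n-1}}{\omega_n\rho}\le\frac{n^2h^2}\rho.$$

By Markov's inequality, (16) has conditional probability at most $n^3h/(\gamma\rho)\le K2^{-s}$. □

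**Theorem 4.1** *Let $f$ be convex and $L$-Lipschitz, and let $S$ be a set of weak sharp minima with modulus $\alpha$. Let $\{x_i\}$ be generated from any $x_1$ by (11), with (A) or (G), and suppose that (12) holds. There is a constant $C$, depending only on $\alpha/L$, $m$, $\mu$ and $\delta$, such that the following holds with $Q=C(1+\ln n)^{\lceil48/\gamma\rceil}$.*

*(a) Almost surely, $\{x_i\}$ converges to a point $\bar x\in S$, and*

$$\limsup_{i\to\infty}\,(f(x_i)-f_{min})^{1/i}\le e^{-1/Q},\qquad\limsup_{i\to\infty}\|x_i-\bar x\|^{1/i}\le e^{-1/Q}.$$

*(b) For $\epsilon\in(0,1)$, the expected number of steps needed to reach $f(x_i)-f_{min}\le\epsilon(f(x_1)-f_{min})$ is at most $Q_0+Q\ln(1/\epsilon)$, where $Q_0<\infty$ does not depend on $\epsilon$.*

*Proof.* Assume that $x_1\notin S$. Let $p_1<p_2<\cdots$ be the indices of the long steps; these are stopping times. Put $p_0=0$ and $R_l=p_{l+1}-p_l$, and let $\mathcal F_0$ be trivial. Call $l$ *exceptional* if $l=0$ or $t_{p_l}=\tau$. By (13), there are at most $l_0=1+\lfloor f_1/(b\tau)\rfloor$ exceptional indices. For every other $l$ we have $t_{p_l}\ge cf_{p_l}$, so that step multiplies $f$ by at most $1-bc$. Hence

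$$f_i\le e^{-bc(l-l_0)}f_1\qquad(i>p_l).\tag{17}$$

Let $l$ be non-exceptional, and put $M_s=(4Ds)^D$. If $R_l>M_s$, then steps $p_l+1,\dots,p_l+M_s$ are short. By Lemma 4.2, one of them is less than $2^{-s}$ times its predecessor. Lemma 4.3 gives

$$\mathbb P(R_l>M_s\mid\mathcal F_{p_l})\le KM_s2^{-s}.\tag{18}$$

For exceptional $l$, fix an integer $s_1\ge0$ with $2^{-s_1}cf_1\le t_1\le\tau$. The same argument, with $s+s_1$ in Lemma 4.2, gives (18) with $M_{s+s_1}$ in place of $M_s$ on both sides.

It follows that all the $p_l$ are almost surely finite, and that the conditional second moments of the $R_l$ are uniformly bounded. Let $s_0=\lceil2\log_2K\rceil$. For non-exceptional $l$, (18) yields

$$\mathbb E[R_l\mid\mathcal F_{p_l}]\le M_{s_0}+\sum_{s\ge s_0}M_{s+1}M_s2^{-s/2}\le C_1(1+\ln n)^D,\tag{19}$$

where $C_1$ depends only on $\alpha$, $\gamma$ and $\delta$. Take $C=C_1/(bc)$, so that the last bound equals $bcQ$.

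[Part (a).] The martingale differences $R_l-\mathbb E[R_l\mid\mathcal F_{p_l}]$ have bounded variances, so their averages tend to zero almost surely. By (19), $\limsup p_l/l\le bcQ$. With (17), this proves the first estimate. By (13),

$$\sum_{k\ge i}\|x_{k+1}-x_k\|\le2f_i/b,$$

which gives the convergence of the iterates and the second estimate.

[Part (b).] By (17), it suffices to take $p_l$ steps, where $l=l_0+\lceil\ln(1/\epsilon)/(bc)\rceil$. By (19), $\mathbb E\,p_l$ is at most $bcQl$ plus a constant that accounts for the exceptional indices. □

The method of Theorem 4.1 stores no past subgradients and does not use $f_{min}$. Its parameters can be set from a lower bound on $\alpha/L$ alone. Our bound on $Q$ grows faster than exponentially in $1/\gamma$, so it does not compete with the estimates available when $f$ is allowed to increase [9]. We do not know whether a polynomial bound holds, or whether the perturbation can be omitted for almost every starting point.

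## References

[1] F.J. Aragón-Artacho, R. Campoy, P. Pérez-Aros and D. Torregrosa-Belén, Nonmonotone subgradient methods based on a local descent lemma, arXiv:2510.19341, 2025.

[2] A. Asl and M.L. Overton, Analysis of the gradient method with an Armijo–Wolfe line search on a class of non-smooth convex functions, *Optim. Methods Softw.* 35 (2020) 223–242.

[3] P. Bianchi, W. Hachem and S. Schechtman, Convergence of constant step stochastic gradient descent for non-smooth non-convex functions, *Set-Valued Var. Anal.* 30 (2022) 1117–1147.

[4] J. Bolte, A. Daniilidis and A. Lewis, Tame functions are semismooth, *Math. Program.* 117 (2009) 5–19.

[5] J. Bolte and E. Pauwels, A mathematical model for automatic differentiation in machine learning, *Advances in Neural Information Processing Systems* 33, 2020.

[6] J.V. Burke, A.S. Lewis and M.L. Overton, A robust gradient sampling algorithm for nonsmooth, nonconvex optimization, *SIAM J. Optim.* 15 (2005) 751–779.

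[7] R. De Leone, M. Gaudioso and L. Grippo, Stopping criteria for linesearch methods without derivatives, *Math. Program.* 30 (1984) 285–300.

[8] S. Deng, Some remarks on finite termination of descent methods, *Pacific J. Optim.* 1 (2005) 31–37.

[9] J.-L. Goffin, On convergence rates of subgradient optimization methods, *Math. Program.* 13 (1977) 329–347.

[10] J.-B. Hiriart-Urruty and C. Lemaréchal, *Convex Analysis and Minimization Algorithms I*, Springer, Berlin, 1993.

[11] N. Krejić, N. Krklec Jerinkić and T. Ostojić, Spectral projected subgradient method for nonsmooth convex optimization problems, arXiv:2203.12681, 2022.

[12] R. Mifflin, Semismooth and semiconvex functions in constrained optimization, *SIAM J. Control Optim.* 15 (1977) 959–972.

[13] A.B.J. Novikoff, On convergence proofs on perceptrons, *Proc. Symposium on the Mathematical Theory of Automata* 12 (1962) 615–622.

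[14] E.A. Nurminskii, Convergence conditions for nonlinear programming algorithms, *Cybernetics* 8 (1972) 959–962.

[15] E.S. Riis, M.J. Ehrhardt, G.R.W. Quispel and C.-B. Schönlieb, A geometric integration approach to nonsmooth, nonconvex optimisation, *Found. Comput. Math.* 22 (2022) 1351–1394.

[16] R.T. Rockafellar and R.J.-B. Wets, *Variational Analysis*, Springer, Berlin, 1998.

[17] P. Wolfe, A method of conjugate subgradients for minimizing nondifferentiable functions, *Math. Program. Study* 3 (1975) 145–173.
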